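# Inertial dynamics with vanishing viscosity and implicit Newton-like damping: the exact convergence region for sums of potential and nonpotential operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we consider the equation
$$\ddot x+\frac{\alpha}{t}\dot x+\nabla f(x+p\,t\dot x)+B(x+q\,t\dot x)=0,\qquad \alpha>1,\quad p,q\ge0,$$
where $f$ is convex with Lipschitz gradient, $B$ is cocoercive, and $\nabla f+B$ has a zero. It is a vanishing-viscosity version of the system of Adly, Attouch and Vo. In infinite dimension, we determine exactly when all trajectories converge weakly for all such $f$ and $B$. This happens if and only if $(\alpha-1)q\ge1$ and one of the following holds: $p=q$; or $p<q\le\frac12$; or $q<p<\frac12$ and $\frac{2p^2}{1-2p}+\frac1{\alpha-1}\le\frac{q}{1-2q}$. For every other choice of parameters, we construct $f$ and $B$, with any prescribed Lipschitz and cocoercivity constants, and a trajectory whose norm grows like a power of $t$. If $p\ne q$ and $\max\{p,q\}>\frac12$, every positive exponent below $1-1/(2\max\{p,q\})$ occurs, however large $\alpha$ is. This bound on the exponent is optimal when $p<q$ and $(\alpha-1)q\ge1$.

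## 1 Introduction

Many equilibrium problems ask for a zero of $\nabla f+B$, where $f$ is a convex potential and $B$ is a cocoercive operator which need not be a gradient. For this purpose, Adly, Attouch and Vo [1] introduced the system
$$\ddot x+\gamma\dot x+\nabla f(x+\beta_f\dot x)+B(x+\beta_b\dot x)=0. \tag{iDINAM}$$
Each operator is evaluated at its own extrapolated point, which produces a damping of Newton type. When $B$ is $\lambda$-cocoercive, they prove weak convergence of the trajectories under the condition
$$\gamma\beta_f>1,\qquad \lambda>\frac{(\beta_b-\beta_f)^2}{4(\gamma\beta_f-1)}. \tag{1.1}$$
For $\beta_f=\beta_b$, the constant $\lambda$ drops out. This leads them to propose, in [1, Section 4.3], a passage to the viscosity $\alpha/t$ of Nesterov's method, with an extrapolation coefficient tending to infinity.

We determine how far this extension can go when the two coefficients grow linearly, $\beta_f=pt$ and $\beta_b=qt$. Linear growth is the slowest rate compatible with the first inequality in (1.1). Applied at each time, the second inequality would force $p=q$.

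The true answer has two sides. Unequal coefficients are admissible in an explicit region inside the square $[0,\frac12]^2$, and one part of its boundary is a curve depending on $\alpha$. Outside this square, equal coefficients still give convergence when $(\alpha-1)q\ge1$, but every mismatch, however small, allows unbounded trajectories. Neither more viscosity nor a better cocoercivity constant prevents this.

Our main results are Theorem 4.1, which holds in any Hilbert space, and Theorem 5.1, which is its converse in infinite dimension. Section 2 describes the region and earlier work. Section 3 deals with the Cauchy problem. Section 4 proves convergence, Section 5 constructs the unbounded trajectories, and Section 6 gives examples.

## 2 Problem statement and related works

### 2.1 General presentation

Let $\mathcal H$ be a real Hilbert space, $\alpha>1$ and $p,q\ge0$. We study
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla f\big(x(t)+pt\,\dot x(t)\big)+B\big(x(t)+qt\,\dot x(t)\big)=0 \tag{2.1}$$
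under the following assumptions:

- (A1) $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz continuous.
- (A2) $B:\mathcal H\to\mathcal H$ is $\lambda$-cocoercive for some $\lambda>0$, that is, $\langle Bu-Bv,u-v\rangle\ge\lambda\|Bu-Bv\|^2$ for all $u,v$.
- (A3) $S:=(\nabla f+B)^{-1}(0)$ is nonempty.

From now on we write
$$\gamma:=\alpha-1,\qquad \kappa_p:=1-2p,\qquad \kappa_q:=1-2q,\qquad \psi(u):=\frac{2u^2}{1-2u}\quad(0\le u<\tfrac12).$$

**Definition 2.1.** The triple $(\alpha,p,q)$ is *admissible* if $\gamma q\ge1$ and one of the following holds:

- (a) $p=q$;
- (b) $p<q\le\frac12$;
- (c) $q<p<\frac12$ and $\psi(p)-\psi(q)\le q-1/\gamma$.

Since $q+\psi(q)=q/\kappa_q$, this is the condition stated in the abstract.

### 2.2 Related works

#### 2.2.1 Potential case

For $B=0$ and $p=0$, equation (2.1) is the model of Su, Boyd and Candès [15]. Its trajectories converge for $\alpha>3$ [4] and for $\alpha=3$ [10]. Counterexamples for $\alpha<3$ are given in [12, 13]. Implicit Hessian damping was studied in [2]. Attouch, Boţ and Nguyen [3] treat the coefficient $t/(\alpha-1)$ for all $\alpha>1$ by time scaling and averaging, and extend their method to a cocoercive operator.

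#### 2.2.2 Nonpotential case

Autonomous inertial systems driven by $\nabla f+B$ go back to Attouch and Maingé [5]. Tan, Hu and Fang [16] combine vanishing viscosity with linearly growing extrapolation for a single regularized operator, multiplied by $\beta/t$. Both [3] and [16] use one extrapolated point for their operator.

The window $1/\gamma\le q\le\frac12$ is known as a sufficient condition for primal-dual dynamics, where a skew linear coupling is evaluated at an extrapolated point [7]. The energy we use in cases (a) and (b) is the standard one from this literature, and we claim no novelty for it. To our knowledge, case (c) and the matching counterexamples for (2.1) are new.

#### 2.2.3 Multipliers and interpolation

The energy in case (c) is built from averaged monotonicity inequalities, in the spirit of the multipliers of Zames and Falb [19]; see [11] for their use in optimization. To identify the limit, we compare the energies attached to two solutions, as in [10].

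For the counterexamples, we prescribe a trajectory and then interpolate the operators, using the conditions of [17, 6]. This strategy has been applied to the heavy-ball method with cycles [9] and with growing sums of waves [14]. Our trajectories are self-similar curves in $L^2(\mathbb R)$.

## 3 Well-posedness and change of time

As a first-order system in $(x,\dot x)$, equation (2.1) has a continuous vector field which is globally Lipschitz in the state, locally uniformly in $t>0$. Cauchy data at any $t_0>0$ therefore determine a unique $\mathcal C^2$ solution on $]0,+\infty[$.

Set $t=e^\tau$. We keep the letter $x$ and use primes for derivatives in $\tau$. Equation (2.1) becomes
$$x''+\gamma x'+w\,(X+Y)=0,\qquad w(\tau)=e^{2\tau}, \tag{3.1}$$
where
$$y=x+px',\qquad z=x+qx',\qquad X=\nabla f(y),\qquad Y=B(z).$$
We work on $\tau\ge0$.

## 4 Asymptotic convergence for admissible parameters

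### 4.1 Preliminary results

The operators $\nabla f$ and $B$ are constant on $S$ [1, Lemma 4.1]. Fix $x^*\in S$. Replacing $f$ by $f-f(x^*)-\langle\nabla f(x^*),\cdot-x^*\rangle$ and $B$ by $B-Bx^*$ does not change (3.1). In the proofs we may thus assume
$$\min f=0,\qquad S=\operatorname{argmin}f\cap B^{-1}(0).$$

Let $q>0$. For $\sigma<0$, put $y(\sigma)=z(\sigma)=x(0)$, and define $X(\sigma)$ and $Y(\sigma)$ accordingly. We use the average
$$\bar v(\tau)=\frac1q\int_{-\infty}^\tau e^{-(\tau-\sigma)/q}\,v(\sigma)\,d\sigma ,$$
which satisfies $\bar v+q\bar v'=v$ for $\tau\ge0$. In particular, $\bar z=x$.

Set $J=\overline{\langle Y,z\rangle}-\langle\bar Y,x\rangle$. Then $J(\tau)$ is the average over $\sigma$ of $\langle Y(\sigma)-B(x(\tau)),z(\sigma)-x(\tau)\rangle$. Cocoercivity and Jensen's inequality give
$$J\ge\lambda\|\bar Y-B(x)\|^2\ge0. \tag{4.1}$$

**Lemma 4.1.** *Suppose that $x$ and $x'$ are bounded, $f(x(\tau))\to0$ and $\int_0^\infty\|Y\|^2<\infty$. Suppose also that $\langle x(\tau),d\rangle$ has a limit for every $d\in S-S$. Then $\nabla f(x(\tau))\to0$, $B(x(\tau))\to0$, and $x(\tau)$ converges weakly to a point of $S$.*

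**Proof.** We have $\overline{\|Y\|}\to0$. Since $z$ is bounded, $J\to0$, and (4.1) gives $B(x)\to0$. Also $\|\nabla f(x)\|^2\le2Lf(x)\to0$.

The graph of the maximally monotone operator $\nabla f+B$ is sequentially weak-strong closed, so every weak sequential cluster point lies in $S$. If $x_1,x_2$ are two such points, the hypothesis with $d=x_1-x_2$ gives $\langle x_1,d\rangle=\langle x_2,d\rangle$. Hence $d=0$. ∎

### 4.2 Main result

**Theorem 4.1.** *Assume (A1)–(A3), and let $(\alpha,p,q)$ be admissible. Every solution of (2.1) has the following properties, where $x^*\in S$.*

(i) *$x(t)$ converges weakly to a point of $S$, and $\|\nabla f(x(t))+B(x(t))\|\to0$.*

(ii) *$\|\dot x(t)\|=O(1/t)$, and $\int_1^\infty t\,\|B(x(t)+qt\dot x(t))-Bx^*\|^2dt<\infty$.*

(iii) *If $\max\{p,q\}\le\frac12$, then $f(x(t))-f(x^*)-\langle\nabla f(x^*),x(t)-x^*\rangle=O(1/t^2)$.*

**Proof.** Put $g=\langle Y,z-x^*\rangle\ge\lambda\|Y\|^2$. Statement (ii) will follow from the boundedness of $x'$ and from $\int_0^\infty wg<\infty$.

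**Lyapunov analysis for $p\le q$.** Convexity gives
$$\langle X,y-x^*\rangle\ge f(y)\ge f(x)+p\langle\nabla f(x),x'\rangle,$$
and monotonicity gives $\langle X,x'\rangle\ge\langle\nabla f(x),x'\rangle$. Since $z=y+(q-p)x'$, it follows that
$$\langle X,z-x^*\rangle\ge f(x)+q\langle\nabla f(x),x'\rangle .$$
Define
$$\mathcal E=\tfrac12\|z-x^*\|^2+\tfrac{\gamma q-1}2\|x-x^*\|^2+q^2wf(x).$$
From $z'=-(\gamma q-1)x'-qw(X+Y)$, we obtain
$$\mathcal E'\le-q(\gamma q-1)\|x'\|^2-qwg-q\kappa_q\,wf(x). \tag{4.2}$$

If $q\le\frac12$, then $\mathcal E$ is nonincreasing. Hence $z$, $x=\bar z$, $x'$ and $wf(x)$ are bounded, and $\int wg<\infty$.

The energies attached to two points of $S$, with difference $d$, differ by $\pm q\langle x'+\gamma x,d\rangle$ plus a constant. Thus $\langle x'+\gamma x,d\rangle$ converges. Since $\gamma>0$, so does $\langle x,d\rangle$, and Lemma 4.1 applies. This proves the theorem when $p\le q\le\frac12$.

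If $p=q>\frac12$, apply the same argument to the pair $(0,\nabla f+B)$. The operator $\nabla f+B$ is cocoercive by the Baillon–Haddad theorem, and the last term of (4.2) now vanishes. Since $\langle X+Y,z-x^*\rangle\ge g$, statements (i) and (ii) follow.

**Averaged inequalities in case (c).** Here $\kappa_p,\kappa_q>0$ and $\gamma q>1$. Set
$$r=p/q>1,\qquad \hat X=rX-(r-1)\bar X,\qquad \hat Y=rY-(r-1)\bar Y.$$
Observe that $y=rz-(r-1)x$. Define
$$\varphi=\langle X,y-x^*\rangle-f(y)\ge0,\qquad F=\bar\varphi,\qquad G=\bar g .$$

By convexity, $\langle X(\sigma),y(\tau)-x^*\rangle\le f(y(\tau))+\varphi(\sigma)$. Averaging over $\sigma$ gives $\langle\bar X,y-x^*\rangle\le f(y)+F$. Therefore
$$\langle\hat X,y-x^*\rangle\ge f(y)+F+r(\varphi-F)=f(y)+F+pF'. \tag{4.3}$$

Averaging $\langle Y(\tau)-Y(\sigma),z(\tau)-z(\sigma)\rangle\ge0$ gives
$$\langle Y,x-x^*\rangle+\langle\bar Y,z-x^*\rangle\le g+G .$$
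Differentiation of $J$ gives $J+qJ'=\langle Y-\bar Y,z-x\rangle$. We now expand the product of $\hat Y=Y+(r-1)(Y-\bar Y)$ with $y-x^*=z-x^*+(r-1)(z-x)$, and find
$$\begin{aligned}\langle\hat Y,y-x^*\rangle&\ge g+(r-1)(g-G)+(r-1)^2(J+qJ')\\&=G+pG'+(r-1)^2(J+qJ').\end{aligned}\tag{4.4}$$

**Lyapunov analysis in case (c).** Let $u=-w(\bar X+\bar Y)$. By (3.1),
$$\kappa_qu+qu'=x''+\gamma x',\qquad \kappa_pu+pu'=-w(\hat X+\hat Y).$$
There is a function $\zeta\in\mathcal C^3$ such that
$$\kappa_q\zeta+q\zeta'=x-x^*,\qquad \zeta''+\gamma\zeta'=u. \tag{4.5}$$
Indeed, if $\zeta$ solves the first equation, then $\zeta''+\gamma\zeta'$ solves the same first-order equation as $u$. Their initial values can be matched by adding $e^{-\kappa_q\tau/q}$ times a suitable vector to $\zeta$, because $0<\kappa_q/q<\gamma$.

Set
$$b_0=\gamma\kappa_p,\qquad b_1=\kappa_p+\gamma p,\qquad b_2=p,\qquad \Theta=b_0\zeta+b_1\zeta'+b_2\zeta''.$$
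Then $\Theta'=\kappa_pu+pu'=-w(\hat X+\hat Y)$. Moreover,
$$y-x^*=\kappa_q\zeta+(q+p\kappa_q)\zeta'+pq\,\zeta''=\frac{\kappa_q}{b_0}\Theta+\delta_1\zeta'+\delta_2\zeta'',$$
where $\delta_1=q+p\kappa_q-\kappa_qb_1/b_0$ and $\delta_2=pq-\kappa_qb_2/b_0$. Direct computation yields
$$\delta_1=\kappa_q\Big(q-\frac1\gamma-\psi(p)+\psi(q)\Big)\ge0,\qquad \delta_3:=\delta_2b_1-\delta_1b_2=p^2(\gamma q-1)>0 .$$
The first inequality is exactly condition (c). Together, the two imply $\delta_2>0$.

Define
$$V=\frac{\kappa_q}{2b_0}\|\Theta\|^2+\frac{\delta_1b_1+\delta_2b_0}2\|\zeta'\|^2+\delta_1b_2\langle\zeta',\zeta''\rangle+\frac{\delta_2b_2}2\|\zeta''\|^2 .$$
This is a positive definite quadratic form in $(\zeta,\zeta',\zeta'')$, because
$$(\delta_1b_1+\delta_2b_0)\,\delta_2b_2-\delta_1^2b_2^2=b_2(\delta_1\delta_3+\delta_2^2b_0)>0.$$
It satisfies
$$V'+\delta_1b_0\|\zeta'\|^2+\delta_3\|\zeta''\|^2=\langle y-x^*,\Theta'\rangle=-w\langle\hat X+\hat Y,y-x^*\rangle .$$
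By (4.1), (4.3), (4.4) and $w'=2w$, the nonnegative energy
$$\mathcal W=V+pw(F+G)+q(r-1)^2wJ$$
therefore satisfies
$$\mathcal W'\le-wf(y)-\kappa_p\,w(F+G). \tag{4.6}$$

**Estimates.** By (4.6), the functions $\zeta,\zeta',\zeta''$ are bounded, and so are $x$ and $x'$. The functions $wf(y)$ and $w(F+G)$ are integrable. Since $w$ increases, Tonelli's theorem gives $\int wg\le\int wG<\infty$.

Convexity gives $p\,(f(x))'\le f(y)-f(x)$. As $p<\frac12$, we obtain $(wf(x))'\le wf(y)/p$. Thus $wf(x)$ is bounded, which proves (iii).

**Convergence of the trajectory.** If $x^*$ is replaced by $x^*+d\in S$, then $w(F+G)$ changes by $\langle u,d\rangle$. Hence $\langle u,d\rangle$ is integrable. By (4.5), $\langle\zeta'+\gamma\zeta,d\rangle$ converges. So do $\langle\zeta,d\rangle$, $\langle\zeta',d\rangle$ and $\langle x,d\rangle$. Lemma 4.1 completes the proof. ∎

**Corollary 4.1.** *Assume (A1)–(A3), $p<q$, $q>\frac12$ and $\gamma q\ge1$. Then every solution satisfies $\|x(t)\|=O(t^{1-1/(2q)})$.*

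**Proof.** Inequality (4.2) gives $\mathcal E'\le(2-1/q)\mathcal E$. This bounds $z$, and hence $x=\bar z$. ∎

## 5 Unbounded trajectories for all other parameters

**Theorem 5.1.** *Let $\mathcal H$ be infinite-dimensional, let $L,\lambda>0$, and let $\alpha>1$ and $p,q\ge0$ be such that $(\alpha,p,q)$ is not admissible.*

(i) *For every sufficiently small $\rho>0$, there are $f,B$ satisfying (A1)–(A3) and a solution of (2.1) such that $\|x(t)\|=c\,t^\rho$ for all large $t$, with $c>0$.*

(ii) *If $p\ne q$ and $\beta:=\max\{p,q\}>\frac12$, this holds for every $\rho\in\,]0,1-\frac1{2\beta}[$.*

It suffices to work in $L^2(\mathbb R)$, since $f$ and $B$ can be extended by orthogonal projection onto a separable subspace. It also suffices to obtain some constants $L$ and $\lambda$. Indeed, $x(\varepsilon t)$ solves (2.1) for the pair $(\varepsilon^2f,\varepsilon^2B)$.

### 5.1 Reduction to scalar inequalities

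Let $\mathcal D$ be the space of smooth real functions that vanish near $-\infty$ and decay exponentially at $+\infty$, together with all their derivatives. For a function $\xi$ of the variable $s$, write
$$\xi_p=\xi+p\xi',\qquad \xi_q=\xi+q\xi' .$$
Set $R_ph(s)=\frac1p\int_{-\infty}^se^{-(s-u)/p}h(u)\,du$, with $R_0h=h$. If $h\in\mathcal C_c^\infty$, then $R_ph\in\mathcal D$ and $(R_ph)_p=h$.

For $0<\mu\le2$, define
$$\Gamma_\mu h(s)=h(0)-h(s)+\frac{h'(0)}\mu(1-e^{-\mu s}),$$
$$\Lambda_\mu\eta(s)=(1+e^{-\mu s})\eta(0)-\eta(s)-e^{-\mu s}\eta(-s).$$
Both expressions vanish at $s=0$, as do their first derivatives. With $m(s)=\min\{s^2,1\}$, Taylor's formula gives
$$|\Lambda_\mu\eta(s)|\le C\,m(s)\,\|\eta\|_{\mathcal C^2([-s,s])}\qquad(s\ge0). \tag{5.1}$$

We now prescribe the trajectory. Let $U_sv=v(\cdot-s)$ denote translation in $L^2(\mathbb R)$. For $\omega>0$, let
$$v(u)=c_\omega u^3e^{-\omega u}\mathbf 1_{u>0}.$$
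This function belongs to the Sobolev space $H^3(\mathbb R)$. For a suitable $c_\omega>0$, integration gives
$$\langle v,U_sv\rangle=\omega^{-2}k(\omega s),\qquad k(s)=\tfrac13\big(15+15|s|+6s^2+|s|^3\big)e^{-|s|}.$$
The function $k$ is even and of class $\mathcal C^6$. It satisfies $k''(0)=-1$, and $k'(s)=-\frac13s(3+3s+s^2)e^{-s}$ for $s\ge0$.

For $0\le\rho<\min\{\omega,1\}$, put
$$x(\tau)=e^{\rho\tau}U_\tau v,\qquad N=-x''(0)-\gamma x'(0)\in H^1(\mathbb R).$$
Writing $D=d/ds$, we have
$$n(s):=\langle N,x(s)\rangle=-e^{\rho s}\big[(\rho-D)^2+\gamma(\rho-D)\big]\big(\omega^{-2}k(\omega s)\big). \tag{5.2}$$
The function $n$ and its first three derivatives are bounded.

**Proposition 5.1.** *Let $0<\rho<\min\{\omega,1\}$ and $\mu=2-2\rho$. Suppose there are $\xi\in\mathcal D$ and $\varepsilon>0$ such that $h=\xi_p$ and $\eta=n_q-\xi_q$ satisfy*
$$0<-h'(0)<\mu h(0),\qquad \Gamma_\mu h(s)\ge\varepsilon\,m(s)(1+e^{-\mu s})\quad(s\in\mathbb R), \tag{F}$$
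$$\eta(0)>0,\qquad \Lambda_\mu\eta(s)\ge\varepsilon\,m(s)\quad(s\ge0). \tag{M}$$
*Then $x$ solves (3.1) on $\tau\ge0$ for some $f,B$ satisfying (A1)–(A3).*

**Proof.** **The forces.** In the sense of distributions, $(\omega+D)^4v=6c_\omega\delta_0$. Hence
$$X_0=(6c_\omega)^{-1}(\omega-D)^4(e^{-\rho s}\xi)$$
belongs to $H^1$ and satisfies $\langle X_0,x(s)\rangle=\xi(s)$ for all $s$. Put $Y_0=N-X_0$ and
$$X(\tau)=e^{(\rho-2)\tau}U_\tau X_0,\qquad Y(\tau)=e^{(\rho-2)\tau}U_\tau Y_0 .$$
Then $x''+\gamma x'+w(X+Y)=0$. With $y=x+px'$ and $z=x+qx'$, we also have
$$\langle X(\tau),y(\tau+s)\rangle=e^{-\mu\tau}h(s),\qquad\langle Y(\tau),z(\tau+s)\rangle=e^{-\mu\tau}\eta(s). \tag{5.3}$$
Since $X_0,Y_0\in H^1$ and $4-2\rho\ge\mu$, for $\tau,s\ge0$ we have
$$\begin{aligned}\|X(\tau+s)-X(\tau)\|^2+\|Y(\tau+s)-Y(\tau)\|^2&\le Ce^{-\mu\tau}m(s),\\ \|X(\tau)\|^2+\|Y(\tau)\|^2&\le Ce^{-\mu\tau}.\end{aligned} \tag{5.4}$$

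**The potential.** Set $\phi=-h'(0)/\mu\in\,]0,h(0)[$ and $f_\tau=\phi e^{-\mu\tau}$. By (5.3) and (F), for $\tau,\sigma\ge0$,
$$f_\sigma-f_\tau-\langle X(\tau),y(\sigma)-y(\tau)\rangle=e^{-\mu\tau}\Gamma_\mu h(\sigma-\tau)\ge\varepsilon\, m(\sigma-\tau)(e^{-\mu\tau}+e^{-\mu\sigma}).$$
Consider the family $(y_i,X_i,f_i)$ consisting of the triples $(y(\tau),X(\tau),f_\tau)$, $\tau\ge0$, and the triple $(0,0,0)$. For pairs involving the latter, the corresponding differences are $\phi e^{-\mu\tau}$ and $(h(0)-\phi)e^{-\mu\tau}$. By (5.4), there is $L>0$ such that
$$f_i\ge f_j+\langle X_j,y_i-y_j\rangle+\tfrac1{2L}\|X_i-X_j\|^2\quad\text{for all }i,j. \tag{5.5}$$

We recall the standard extension argument [17, 6]. Define
$$\Phi(a)=\sup_i\big\{\langle y_i,a\rangle-f_i+\tfrac1{2L}\|a-X_i\|^2\big\}.$$
By (5.5), the supremum at $a=X_j$ is attained for $i=j$. So $\Phi$ is proper, lower semicontinuous and $1/L$-strongly convex, with $y_j\in\partial\Phi(X_j)$. Its conjugate $f=\Phi^*$ satisfies (A1) and $\nabla f(y_j)=X_j$.

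**The nonpotential operator.** By (5.3), for $\tau,s\ge0$,
$$\langle Y(\tau+s)-Y(\tau),z(\tau+s)-z(\tau)\rangle=e^{-\mu\tau}\Lambda_\mu\eta(s),\qquad \langle Y(\tau),z(\tau)\rangle=e^{-\mu\tau}\eta(0).$$
By (M) and (5.4), the pairs $(z(\tau),Y(\tau))$ together with $(0,0)$ satisfy the cocoercivity inequality for some $\lambda>0$. Equivalently, the map
$$z(\tau)\mapsto z(\tau)-2\lambda Y(\tau),\qquad 0\mapsto0,$$
is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [18], a nonexpansive map on a subset of a Hilbert space has a nonexpansive extension $T$ to the whole space.

The operator $B=(\mathrm{Id}-T)/(2\lambda)$ is $\lambda$-cocoercive and satisfies $B(z(\tau))=Y(\tau)$. Finally, $\nabla f(0)=B(0)=0$, so (A3) holds. ∎

In the original time, this solution has norm $\|v\|\,t^\rho$. It remains to solve (F) and (M). Fix a smooth nondecreasing function $\theta$, equal to $0$ on $]-\infty,-1]$ and to $1$ on $[0,+\infty[$.

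### 5.2 Large unequal coefficients

**Proof of Theorem 5.1(ii).** Take $\omega=1$. Since $\mu=2-2\rho>1/\beta$ and $p\neq q$, we can choose $a$ with
$$1/\beta<a<\mu,\qquad a\min\{p,q\}<1 .$$
The numbers $1-pa$ and $1-qa$ have opposite signs. Thus $\xi^0(s)=e^{-as}/(1-pa)$ satisfies
$$\xi_p^0=e^{-as},\qquad \xi_q^0=-be^{-as}\quad\text{with }b>0.$$

The function $\Gamma_\mu\xi_p^0(s)=1-e^{-as}-\frac a\mu(1-e^{-\mu s})$ has derivative $a(e^{-as}-e^{-\mu s})$, which has the sign of $s$. Its second derivative at $0$ is positive. It tends to $1-a/\mu>0$ at $+\infty$, and is equivalent to $\frac a\mu e^{-\mu s}$ at $-\infty$. Hence $\xi^0_p$ satisfies (F). Also
$$\Lambda_\mu(-\xi_q^0)(s)=b\,(1-e^{-as})(1-e^{-(\mu-a)s}),$$
so $-\xi_q^0$ satisfies (M).

Put $\xi(s)=\theta(s+T)\xi^0(s)\in\mathcal D$. This changes $\xi^0_p$ and $\xi^0_q$ only for $s\le-T$, and there by at most $Ce^{-(\mu-a)T}e^{-\mu s}$. For large $T$, the functions $\xi_p$ and $-\xi_q$ still satisfy (F) and (M), respectively.

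Finally, $|\Lambda_\mu n_q|\le Cm$ by (5.1). Proposition 5.1 therefore applies to $K\xi$ for large $K$. ∎

### 5.3 A criterion for slow divergence

Near the remaining parts of the boundary, the inertial term $n$ must be taken into account. The next lemma replaces it by its limit as $\rho\to0$ and then $\omega\to0$.

**Lemma 5.1.** *Suppose there are $\xi\in\mathcal D$ and $\gamma'<\gamma$ such that*
$$\xi_p\le0=\xi_p(0),\qquad \xi_q(0)<1-\gamma q,\qquad \Lambda_2\xi_q(s)\le\gamma's(1-e^{-2s})\quad(s\ge0). \tag{5.6}$$
*Then the conclusion of Theorem 5.1(i) holds.*

**Proof.** **Making (F) strict.** Choose $\chi\in\mathcal C_c^\infty$ with $\chi(0)=1$ and $0\le\chi\le1-m/2$. The function $h^1=\chi\cdot(1+e^{-2s})$ satisfies
$$h^1(0)=2,\qquad (h^1)'(0)=-2,\qquad \Gamma_2h^1=(1-\chi)(1+e^{-2s}).$$
By (5.6), $\xi_p'(0)=0$ and $\Gamma_2\xi_p=-\xi_p\ge0$.

Replace $\xi$ by $\xi+\delta R_ph^1$, with $\delta>0$ small. Then (F) holds for $\mu=2$. By (5.1) and the bound $m(s)\le Cs(1-e^{-2s})$, the last two conditions in (5.6) persist, with a slightly larger $\gamma'<\gamma$.

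**Choice of $\omega$.** For $\rho=0$, formula (5.2) gives
$$n_q(s)=\frac\gamma\omega k'(\omega s)+(\gamma q-1)k''(\omega s)-q\omega k'''(\omega s).$$
In particular, $\eta(0)=1-\gamma q-\xi_q(0)$ is positive and independent of $\omega$. For $\omega\le1$, we have $|n_q(s)|\le C(1+|s|)$.

The formula for $k'$ shows that $|k''(u)|+|k'''(u)|\le C(1+1/u)|k'(u)|$ for $u>0$. Consequently,
$$n_q(s)\le-\frac{|k'(\omega s)|}{\omega}\big(\gamma-C(\omega+1/s)\big)\qquad(s>0).$$
We can thus choose $T$, independently of all small $\omega$, so that for $s\ge T$ we have $n_q(s)\le0$ and
$$\Lambda_2\eta(s)\ge\eta(0)-|\xi_q(s)|-C(1+s)e^{-2s}\ge\tfrac12\eta(0).$$

As $\omega\to0$, the function $n_q$ tends to $\ell(s)=1-\gamma q-\gamma s$ in $\mathcal C^2([-T,T])$. Moreover, $\Lambda_2\ell(s)=\gamma s(1-e^{-2s})$. By (5.1), on $[0,T]$,
$$\Lambda_2\eta(s)\ge(\gamma-\gamma')s(1-e^{-2s})-o(1)\,m(s).$$
We fix $\omega$ small enough that (M) holds for $\rho=0$ and $\mu=2$.

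**Choice of $\rho$.** Keep $\xi$ and $\omega$ fixed. The quotient
$$\frac{\Gamma_\mu h(s)}{m(s)(1+e^{-\mu s})}$$
extends continuously to $(\mu,s)\in[1,2]\times[-\infty,+\infty]$. By compactness, (F) persists for $\mu$ near $2$.

By (5.2), as $\rho\to0$, the function $\eta$ and its first two derivatives converge uniformly on $\mathbb R$. In addition,
$$(\Lambda_\mu-\Lambda_2)\eta(s)=(e^{-\mu s}-e^{-2s})(\eta(0)-\eta(-s))=o(1)\,m(s),$$
uniformly for $s\ge0$. With (5.1), this shows that (M) also persists. Proposition 5.1 applies for all small $\rho>0$. ∎

### 5.4 Proof of Theorem 5.1(i)

By part (ii), only three cases remain.

**Case 1: $\gamma q<1$.** The function $\xi=0$ satisfies (5.6).

**Case 2: $q<p=\frac12$.** Take $\xi(s)=-K\theta(s+T)e^{-2s}$, with $T\ge1$ and $K>0$ so large that $-K\kappa_q<1-\gamma q$. Then
$$\xi_p=-\tfrac K2\theta'(s+T)e^{-2s}\le0=\xi_p(0),\qquad \xi_q(0)=-K\kappa_q .$$
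The function $\Lambda_2\xi_q$ vanishes on $[0,T]$ and is bounded on $[0,+\infty[$ independently of $T$. So (5.6) holds for large $T$, with $\gamma'=\gamma/2$.

**Case 3: $\gamma q\ge1$, $q<p<\frac12$, and (c) fails.** Here
$$c:=\gamma\big(\psi(p)-\psi(q)\big)>\gamma q-1. \tag{5.7}$$
We first find a function that gives equality in the last condition of (5.6), with $\gamma'=\gamma$. We then smooth it.

**An extremal profile.** Put $\nu=1/p-2>0$ and
$$g(s)=\begin{cases}-ce^{-s/p},&s\ge0,\\ -c\,(1+e^{-2s}-e^{\nu s})+\gamma s\,(e^{-2s}-1),&s\le0.\end{cases}$$
This function is of class $\mathcal C^1$. Substitution gives
$$g(0)=-c<1-\gamma q,\qquad\Lambda_2g(s)=\gamma s(1-e^{-2s})\quad(s\ge0). \tag{5.8}$$
Let $\xi^*=R_qg$, which is well defined because $q<\frac12$. Then $\xi^*\in\mathcal C^2$ and $\xi^*_q=g$. Integration gives
$$\xi^*(0)=-c\Big(1+\frac1{\kappa_q}-\frac p{p+q-2pq}\Big)-\frac{4\gamma q^2(1-q)}{\kappa_q^2}.$$
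Write $\Delta=(p-q)(p+q-2pq)=p^2\kappa_q-q^2\kappa_p$. We have
$$c=\frac{2\gamma\Delta}{\kappa_p\kappa_q},\qquad \frac p{p-q}+\frac p{p+q-2pq}-1-\frac1{\kappa_q}=\frac{2(1-q)q^2\kappa_p}{\Delta\,\kappa_q}.$$
These identities give $\xi^*(0)=-cp/(p-q)$. Solving $\xi^*_q=g$ forward from this value yields
$$\xi^*(s)=-\frac{cp}{p-q}e^{-s/p}\qquad(s\ge0).$$
Thus
$$h^*:=\xi_p^*=\frac pq\,g-\Big(\frac pq-1\Big)\xi^*$$
is of class $\mathcal C^1$ and vanishes on $[0,+\infty[$.

**The sign of $h^*$.** On $]-\infty,0]$, the function $h^*$ agrees with a linear combination $P$ of
$$1,\quad s,\quad e^{-2s},\quad se^{-2s},\quad e^{\nu s}.$$
By repeated use of Rolle's theorem, a nonzero combination of these five functions has at most four real zeros, counted with multiplicity.

The coefficients of $se^{-2s}$ and $e^{\nu s}$ in $P$ are $\gamma\kappa_p/\kappa_q$ and $c(1+p\nu)/(1+q\nu)$. Both are positive, so $P$ is negative near $-\infty$ and positive near $+\infty$.

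Furthermore, $P(0)=P'(0)=0$. Since $\xi^*\in\mathcal C^2$ and $c<\gamma\psi(p)$,
$$P''(0)=\frac pq\big(g''(0^-)-g''(0^+)\big)=\frac pq\Big(\frac{2c\kappa_p}{p^2}-4\gamma\Big)<0 .$$
So $P$ has a double zero at $0$, is negative on both sides of it, and has another zero in $]0,+\infty[$. A positive value on $]-\infty,0[$ would produce two further zeros, making five in all. Hence $h^*\le0$.

**Smoothing.** For small $\varepsilon>0$, choose $\chi_\varepsilon\in\mathcal C_c^\infty(]-\infty,0[)$ with values in $[0,1]$, equal to $1$ on $[-1/\varepsilon,-\varepsilon]$, and with $|\chi_\varepsilon'|\le C/\varepsilon$. Put
$$\xi^\varepsilon=R_p(\chi_\varepsilon h^*)\in\mathcal D,\qquad d=(\chi_\varepsilon-1)h^*\ge0,\qquad j=R_pd\ge0 .$$
Then $\xi^\varepsilon_p\le0=\xi_p^\varepsilon(0)$.

As $s\to-\infty$, we have $\xi^*(s)=O(|s|e^{-2s})=o(e^{-s/p})$. It follows that $\xi^*=R_ph^*$ and $\xi^\varepsilon=\xi^*+j$. Therefore
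$$\xi_q^\varepsilon=g+\frac qp\,d+\Big(1-\frac qp\Big)j .$$
Since $d\ge0=d(0)$, we have $\Lambda_2d\le0$.

Near $0$, we have $h^*=O(s^2)$ and $(h^*)'=O(|s|)$. So $d\to0$ in $\mathcal C^1([-1,1])$ as $\varepsilon\to0$. Dominated convergence gives $j(-1)\to0$. The equation $j+pj'=d$ then gives $j\to0$ in $\mathcal C^2([-1,1])$.

We use (5.1) for $s\le1$, and $\Lambda_2j(s)\le2j(0)$ for $s\ge1$. Together with (5.8), these give, uniformly for $s\ge0$,
$$\Lambda_2\xi_q^\varepsilon(s)\le(\gamma+o(1))\,s(1-e^{-2s}),\qquad \xi_q^\varepsilon(0)\to-c .$$
By (5.7), there is $\vartheta\in\,]0,1[$ with $\vartheta c>\gamma q-1$. For small $\varepsilon$, the function $\vartheta\xi^\varepsilon$ satisfies (5.6). Lemma 5.1 completes the proof. ∎

## 6 Consequences and illustrations

Theorems 4.1 and 5.1 combine into the following characterization.

**Corollary 6.1.** *Let $\mathcal H$ be infinite-dimensional, $\alpha>1$, $p,q\ge0$ and $L,\lambda>0$. The following are equivalent:*

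1. *For all $f,B$ satisfying (A1)–(A3), every solution of (2.1) is bounded as $t\to+\infty$.*
2. *For all such $f,B$, every solution converges weakly to a point of $S$.*
3. *The triple $(\alpha,p,q)$ is admissible.*

In contrast with (1.1), the criterion does not involve $\lambda$.

**Example 6.1.** Take $\alpha=5$ and $q=\frac13$. Convergence is guaranteed exactly for
$$0\le p\le\frac{\sqrt{33}-3}{8}=0.3430\ldots$$
Thus the damping coefficient of the potential may be lowered all the way to zero, but may exceed that of $B$ by only about three percent.

**Example 6.2.** Take $\alpha\ge3$ and $q=1$. For $p=1$, all trajectories converge. For every $p\ne1$, growth like $t^\rho$ occurs for each $\rho\in\,]0,\frac12[$. When $p<1$, Corollary 4.1 shows that growth is at most $O(\sqrt t)$.

If $p\ge\frac12$, the two systems obtained by deleting $\nabla f$ or deleting $B$ always converge when the remaining operator has a zero, by case (a). The divergence is therefore caused by the interaction of the two extrapolated points.

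**Remark 6.1.** The counterexamples use infinite dimension, and we do not determine the convergence region in a fixed finite dimension. We have identified the supremum of the growth exponents only for $p<q$, $q>\frac12$ and $(\alpha-1)q\ge1$, where it equals $1-1/(2q)$.
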